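# A One-Pass Pan-Private Sketch with Near-Optimal Error for Every Finite Linear Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman and Shrivastava gave a one-pass private sketch for sums of locality-sensitive hash (LSH) kernels, and argued that such sums cover most machine learning tasks. We determine how accurately an arbitrary sum $f_{\mathcal D}(q)=\sum_i k(x_i,q)$ can be released in one pass when the sketch must also be private while it is being built (record-level pan-privacy against one intrusion). For every $k:\mathcal X\times\mathcal Q\to[0,1]$ on finite sets, every stream length $N\ge2$ and every $\epsilon\le1$, the optimal root-mean-square error on worst-case insertion-only streams is $N\,B_k(1/(\epsilon N))$, up to a factor polylogarithmic in $N|\mathcal X||\mathcal Q|$. The function $B_k$ measures how tightly $k$ can be enclosed between two rescaled LSH kernels, on average over the least favorable data distribution. The upper bound has pure privacy and the lower bound allows $\delta\le N^{-2}$. We make no claim of computational efficiency.

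Two consequences follow, both up to the same polylogarithmic factor. The worst-case error of halfspace counting in fixed dimension $d\ge2$ is $N^{(d-1)/(d+1)}$ at constant $\epsilon$. Under pure privacy, for every $k$, a pan-private stream of $N$ records gives the same per-record error as $N^2$ users in the interactive local model.

## 1 Introduction

Sensitive data often arrive as a stream that the collector would rather not keep. The collector wants a summary that protects each record and still supports analyses chosen later. Many such analyses need only the values of a sum
$$f_{\mathcal D}(q)=\sum_{i=1}^N k(x_i,q),\qquad q\in\mathcal Q .$$
Density estimates, range counts and empirical risks all have this form. We call $k$ a *workload*.

Coleman and Shrivastava [1] showed that a noisy RACE sketch, an array of hashed counts, releases $f_{\mathcal D}$ in one pass when $k$ is the collision probability of a hash family. They argued that this class is broad enough for most of machine learning. Their claim raises a basic question: **which sums can a one-pass private sketch release, and with what error?**

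The question needs a restriction on what is stored. Otherwise an algorithm could keep the raw records, or a sample of them, and run an offline mechanism at the end. We require the stored state to be private as well as the output. This is *pan-privacy* [2, 3]. It is not required in [1], but the sketch of [1] has it if noise is added both before and after the pass.

**Our Contribution:** We answer the question for every finite workload, up to polylogarithmic factors. A *bracket* is a pair of shifted and rescaled asymmetric LSH kernels with $L\le k\le U$. Its cost is its average width plus $\lambda$ times its scale. Let $B(\lambda)$ be the cost of the best bracket under the worst data distribution (Definition 3).

**Theorem 1.** *Let $\mathcal X,\mathcal Q$ be finite, $k:\mathcal X\times\mathcal Q\to[0,1]$, $N\ge2$, $0<\epsilon\le1$ and $0\le\delta\le N^{-2}$. Let $\mathrm{OPT}$ be the optimal root-mean-square error of a one-pass $(\epsilon,\delta)$-pan-private algorithm on worst-case streams of $N$ records. The error may be measured pointwise or uniformly over $\mathcal Q$. Then*
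$$\frac N{42}\,B\!\left(\frac1{\epsilon N}\right)\ \le\ \mathrm{OPT}\ \le\ 138\,N\,B\!\left(\frac\Gamma{\epsilon N}\right),\qquad \Gamma=C\ln^6\!\big(2N|\mathcal X||\mathcal Q|\big),$$
*where $C$ is an absolute constant. The two sides differ by a factor $O(\Gamma)$.*

The definition of $B$ lets the bracket depend on a known data distribution. The algorithm has no such knowledge. It sees each record once, in an order it does not control, and early records need not resemble later ones. The theorem says that this costs only polylogarithmic factors. It holds at every stream length, including when the optimal error is far below the sampling error $\sqrt N$.

The proof has three parts.

1. A minimax exchange replaces the unknown distribution on records by a distribution on queries, which the algorithm can choose.
2. A schedule reweights the queries throughout the stream, while each record and each query meets only polylogarithmically many noisy counters.
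3. A hybrid argument on expectations shows that no algorithm does better.

## 2 Background

Throughout, $\mathcal X,\mathcal Q,k,N,\epsilon$ are as in Theorem 1, and $N$ is public. We write $k_q=k(\cdot,q)$, and $Pg$ for the mean of a function $g$ under a distribution $P$. Unmarked norms are Hilbert space norms. Put $\kappa=\max_q(\max k_q-\min k_q)$. We assume $\kappa>0$, since otherwise the answers do not depend on the data.

### 2.1 Pan-Privacy

Two streams are neighbors if they differ in one position. A random variable $V(\mathcal D)$ is $(\epsilon,\delta)$-differentially private if $\Pr[V(\mathcal D)\in A]\le e^\epsilon\Pr[V(\mathcal D')\in A]+\delta$ for all neighbors and all events $A$.

**Definition 1 (Pan-privacy [2, 3]).** A one-pass algorithm computes its state $S_i$ from $S_{i-1}$, the record $x_i$ and fresh randomness. It computes its output from $S_N$. It is *$(\epsilon,\delta)$-pan-private* if, for each $i$, the pair consisting of $S_i$ and the output is $(\epsilon,\delta)$-differentially private.

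The output defines estimates $\hat f(q)$. The *pointwise error* and the *uniform error* are, respectively,
$$\max_{\mathcal D,q}\Big(\mathbb E\,|\hat f(q)-f_{\mathcal D}(q)|^2\Big)^{1/2}\quad\text{and}\quad\max_{\mathcal D}\Big(\mathbb E\max_q|\hat f(q)-f_{\mathcal D}(q)|^2\Big)^{1/2}.$$
We prove lower bounds for the first and upper bounds for the second.

### 2.2 Related Work

Work following [1] treats further kernels and improves the running time [8, 9, 10]. A separate line seeks optimal error for every workload. Factorization norms describe the central model on large datasets [5, 6] and the non-interactive local model [5].

For pan-privacy, the closest work is by Cheu and Ullman [4]. They introduced a hybrid argument that gives nearly tight bounds for parities, selection and related problems. Our lower bound uses their ordering of the hybrids. We know of no earlier bound in this model that is tight for every workload.

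| Work | Model | Workloads | Guarantee |
|---|---|---|---|
| RACE [1] | One pass | LSH kernels | Pointwise error $O(\sqrt{N/\epsilon})$ |
| Factorization [5, 6] | Central | All | Near-optimal for large $N$ |
| Approximate factorization [5] | Non-interactive local | All | Near-optimal |
| Hybrid argument [4] | Pan-private | Parities, selection and others | Nearly tight sample bounds |
| This work | Pan-private, worst-case order | All | Near-optimal for every $N$ |

*Table 1: Guarantees for private release of sums. "All" refers to finite workloads.*

The principle that estimation reduces to testing against a worst-case reference distribution is known for statistical queries, with polynomial losses [11, 12]. Chen and Rakhlin [13] develop it for interactive local privacy and for changing environments. Our Lemma 3 has this form. Our local-model result, Theorem 6, is close in spirit to [13], and we include it for comparison with Theorem 1.

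We also borrow several tools:

- Duality for sandwiching approximations is familiar from pseudorandomness [19].
- Queries are reweighted in range searching [15] and in private boosting [14], both with repeated access to the data.
- Our schedule adapts the logarithmic method [16].
- Our counters are binary-tree counters [17, 18] with $K$-norm noise [7].

### 2.3 LSH Kernels and Brackets

A *feature map* is a function $a$ from $\mathcal X$ to the unit ball of a Hilbert space. Since $\mathcal X$ is finite, we may take the space to be finite-dimensional.

**Definition 2 (Bracket).** A *bracket* is a pair of functions $L\le k\le U$ on $\mathcal X\times\mathcal Q$. Its *width* is $w=U-L$. Its *norm* $\gamma(L,U)$ is the least $\sigma$ for which we can write
$$L(x,q)=c_q^-+\langle r_q^-,a(x)\rangle,\qquad U(x,q)=c_q^++\langle r_q^+,a(x)\rangle$$
with a feature map $a$, real constants $c_q^\pm$ and vectors $\|r_q^\pm\|\le\sigma$.

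This is the factorization norm $\gamma_2$ of the stacked pair, taken modulo per-query constants. In particular it is a seminorm.

It also describes asymmetric LSH [20]. A collision probability $\Pr[l(x)=l'(q)]$ is an inner product of unit vectors. Conversely, by Grothendieck's inequality, a function of norm $\sigma$ is $O(\sigma)$ times a collision probability, plus per-query constants. The proofs do not use this converse.

**Definition 3 (Bracketing function).** For $\lambda>0$,
$$B(\lambda)=B_k(\lambda)=\max_{\mu}\ \min_{L\le k\le U}\Big[\max_q\ \mathbb E_{x\sim\mu}\,w(x,q)+\lambda\,\gamma(L,U)\Big],$$
where $\mu$ ranges over distributions on $\mathcal X$.

The function $B$ is nondecreasing and at most $1$. For $t\ge1$ it satisfies $B(t\lambda)\le tB(\lambda)$.

## 3 Private Sketches with Brackets

Fix $\lambda,\beta\in(0,1]$ and a large absolute constant $C_0$. We use the parameters
$$\alpha=B(\lambda),\qquad \sigma=\alpha/\lambda,\qquad \ell=\log_2(2|\mathcal Q|),\qquad \zeta=\alpha N/\ell,$$
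$$T=\lceil\ell/\lambda\rceil,\qquad h=\lfloor\log_2T\rfloor+1,\qquad \Lambda=C_0\ln\frac{2|\mathcal X||\mathcal Q|}{\lambda\beta},\qquad R=\lceil\Lambda/\lambda^2\rceil .$$
All proofs are in the Appendix. The first step is to find brackets that are narrow at every record, on average over the queries.

**Lemma 1.** *We have $\kappa\le3\sigma$. For every distribution $\omega$ on $\mathcal Q$, the following hold.*

*(a) Some bracket of norm at most $\sigma$ has $w\le7\sigma$ and $\mathbb E_{q\sim\omega}w(x,q)\le\alpha$ for all $x$.*

*(b) Some bracket with a feature map $a:\mathcal X\to\{\pm R^{-1/2}\}^R$ and $\|r_q^\pm\|\le2\sigma$ has $w\le11\sigma$ and $\mathbb E_{q\sim\omega}w(x,q)\le5\alpha$ for all $x$.*

A sum of the features in (b) is equivalent to a RACE array with $R$ rows and two columns. Independent Laplace noise would cost a factor polynomial in $R$, so we use correlated noise.

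**Lemma 2.** *Let $a$ be a feature map into $\mathbb R^R$, and let $1\le\Lambda\le R$ and $\epsilon_0>0$. There is a density $\nu$ with $\nu(y+a(x)-a(x'))\le e^{\epsilon_0}\nu(y)$ for all $x,x',y$, such that for every vector $r$,*
$$\Pr_{Z\sim\nu}\big[|\langle r,Z\rangle|>8\Lambda\|r\|/\epsilon_0\big]\le4|\mathcal X|R^{3/2}e^{-\Lambda}.$$

A sketch of a bracket reports its own uncertainty, since it estimates the accumulated width of every query. We raise the weight of queries whose width has grown, and build new brackets for them. If every query switched brackets at every update, it would collect too much noise. The following schedule avoids this.

**Schedule:** Assume $N\ge T$. Divide the stream into $T$ nonempty rounds of at most $\lceil N/T\rceil$ records. Let $\mathrm{low}(s)$ be the largest power of two dividing $s$. Bracket $s$, written $(L_s,U_s)$ with feature map $a_s$, is created at the start of round $s$. It is *live* in the rounds $[s,s+\mathrm{low}(s))\cap[1,T]$. Each query is always assigned to one live bracket.

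**Counters:** Bracket $s$ has a counter in $\mathbb R^R$ for each dyadic interval $[j2^i,(j+1)2^i)$ of rounds contained in its lifetime. Let $\nu_s$ be the density of Lemma 2 for $a_s$ and $\epsilon_0=\epsilon/h^2$. A counter *opens* with a draw from $\nu_s$ and adds $a_s(x)$ for each record in its interval. It then *closes* by adding a second, independent draw. The draws are not stored separately.

**Estimates:** Suppose $q$ is assigned to bracket $s$ in rounds $s,\dots,t$, which contain $n$ records. Let $A$ be the sum of the counters in the shortest dyadic tiling of $[s,t]$. We estimate the sums of $L_s(x,q)$ and $U_s(x,q)$ over these records by $nc^\pm_{s,q}+\langle r^\pm_{s,q},A\rangle$. Each query groups the rounds into *epochs*. We write $\hat L_q,\hat U_q$ for the totals of these estimates over its current epoch.

> **Algorithm 1: Bracket sketch**
>
> Give each query level $j_q=0$. Each query begins an epoch in round 1. For $t=1,\dots,T$:
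>
> 1. Let $G_t$ consist of the queries that begin an epoch in round $t$ and those whose bracket is no longer live.
> 2. Create bracket $t$ from Lemma 1(b), with $\omega(q)\propto2^{j_q}$ on $G_t$. Use the uniform $\omega$ if $G_t$ is empty. Assign all queries in $G_t$ to bracket $t$.
> 3. Read round $t$, opening, updating and closing counters as scheduled.
> 4. For each $q$ with $\hat U_q-\hat L_q\ge4\zeta$, end its epoch and increase $j_q$ by one.
>
> **Output:** the closed counters.

> **Algorithm 2: Query**
>
> Replay steps 1, 2 and 4 from the closed counters. Return the sum, over the epochs of $q$, of the last value of $(\hat L_q+\hat U_q)/2$ in each epoch. Clip the result to $[N\min k_q,\,N\max k_q]$.

We fix the choice in Lemma 1(b) as a deterministic function of $\omega$. All brackets, levels and assignments are then functions of the closed counters. So the state between records consists only of the counters and the stream position.

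### 3.1 Privacy

Each record enters at most $h^2$ counters. The opening noise of a counter protects records read before an intrusion, and the closing noise protects those read afterward.

**Theorem 2.** *Algorithm 1 is $(\epsilon,0)$-pan-private. Besides the stream position, its state has at most $Th^2R=\lambda^{-3}\,\mathrm{polylog}\big(2|\mathcal X||\mathcal Q|/(\lambda\beta)\big)$ real numbers.*

### 3.2 Utility

Every completed epoch accounts for width at least $2\zeta$ and doubles the weight of its query. The total weight grows slowly, because the live brackets are narrow on weighted average. Hence each query has only $O(\ell)$ epochs.

**Theorem 3.** *Suppose $N\ge32h^4\Lambda\ell/(\epsilon\lambda)$. On every stream, with probability at least $1-\beta$,*
$$\max_q|\hat f(q)-f_{\mathcal D}(q)|\le135\,N\,B(\lambda).$$

Choosing $\lambda$ nearly as small as this condition allows gives the upper bound in Theorem 1.

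**Corollary 1.** *Some one-pass $(\epsilon,0)$-pan-private algorithm has uniform error at most $138\,N\,B(\Gamma/(\epsilon N))$.*

### 3.3 Optimality

When brackets are expensive, every feature map misses some change in the data that matters to a query.

**Lemma 3.** *For every $\lambda>0$ there is a distribution $\mu$ with the following property. For every feature map $a$ there are a query $q$ and a distribution $P$ with*
$$|(P-\mu)k_q|\ge B(\lambda)/3\qquad\text{and}\qquad\|(P-\mu)a\|\le\lambda .$$

We apply this to a feature map built from the likelihood ratios of an arbitrary algorithm. Showing that $P^N$ and $\mu^N$ are hard to distinguish would not suffice, because sampling fluctuations may exceed the difference between their answers. We instead subtract the contribution of the other records at each hybrid step and compare expectations.

**Theorem 4.** *If $\delta\le N^{-2}$, every one-pass $(\epsilon,\delta)$-pan-private algorithm has pointwise error at least $N\,B(1/(\epsilon N))/42$, whatever its time and memory.*

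Corollary 1 and Theorem 4 together prove Theorem 1.

## 4 Applications

**Kernel Density Estimation:** Suppose $k$ is an LSH kernel, or a positive semidefinite kernel with diagonal at most one. Then $L=U=k$ gives $B(\lambda)\le\lambda$, so the uniform error is $O(\Gamma/\epsilon)$. This is the familiar case in which a single factorization suffices.

**Halfspace Counting and Linear Classification:** Here changing the brackets matters.

**Theorem 5.** *Fix $d\ge2$ and $0<\lambda\le1$. If $\mathcal X\subset\mathbb R^d$, $\mathcal Q$ is a set of halfspaces and $k(x,q)=\mathbf 1[x\in q]$, then $B(\lambda)=O_d(\lambda^{2/(d+1)})$. Some such workload with $|\mathcal X|,|\mathcal Q|\le(2/\lambda)^{O_d(1)}$ has $B(\lambda)=\Omega_d(\lambda^{2/(d+1)})$.*

For $\epsilon N\ge1$, the worst-case pan-private error of halfspace counting is therefore
$$N^{(d-1)/(d+1)}\,\epsilon^{-2/(d+1)},$$
up to a factor polylogarithmic in $N|\mathcal X||\mathcal Q|$. In the plane this is $N^{1/3}\epsilon^{-2/3}$. The upper bound also covers the 0/1 risk of all linear classifiers in $\mathcal Q$: apply the construction to each label, on disjoint feature coordinates.

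For comparison, the discrepancy-based bounds of [22] grow polynomially with $|\mathcal X|$. Points and halfplanes with $b$-bit coordinates have communication discrepancy $2^{-\Omega(b)}$ [23]. By [24], every function uniformly within $1/3$ of that workload has factorization norm $2^{\Omega(b)}$. The approximate factorization mechanism [5] thus needs exponentially many records for small constant per-record error. Algorithm 1 needs $\mathrm{poly}(b)/\epsilon$.

**Local Privacy:** In the interactive local model, each user holds one record and may speak many times. The whole public transcript must be $(\epsilon,0)$-differentially private. The same function $B$ governs this model.

**Theorem 6.** *Every such protocol has pointwise error $\Omega\big(N\,B(1/(\epsilon\sqrt N))\big)$. A protocol with public randomness in which each user sends one bit, in any prescribed order, has uniform error $O\big(N\,B(\sqrt\ell/(\epsilon\sqrt N))\big)$.*

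Thus, for every workload, the optimal per-record errors for $N$ pan-private records and for $N^2$ local users agree up to a factor $O(\Gamma)$. The examples in [4, Table 1] display a quadratic relation of this kind. Theorems 1 and 6 establish it for all finite linear workloads.

## 5 Discussion

**Function Release at Scale:** At a fixed $\lambda$, the number of stored values is independent of $N$. However, finding brackets and replaying assignments involves all of $\mathcal X$ and $\mathcal Q$, and the size bound does not count this working space. We also assume exact real arithmetic and sampling. Unlike RACE, the sketch is not linear. We do not treat deletions or users with several records.

**Privacy and Utility:** Some logarithmic gap in Theorem 1 is unavoidable. Point queries have $B(\lambda)\le\lambda$, yet the packing argument [7] forces uniform error $\Omega(\min\{N,\epsilon^{-1}\log|\mathcal Q|\})$ under pure privacy. We have not optimized the exponent of the logarithm. On a grid in $\mathbb R^d$, the factor $\Gamma$ is polynomial in $d$ and the bit length. So our result does not replace the dimension-free pointwise bound of [1].

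## 6 Conclusion

Up to polylogarithmic factors, the error of one-pass pan-private release of a finite workload is the cost of bracketing it by LSH kernels. A family of RACE arrays, rebuilt for the queries that have been served worst, attains this error in any stream order. Efficient versions for structured workloads such as halfspaces remain to be found.

## Broader Impact

Pan-private summaries limit what a breach reveals about past records. Our guarantee covers one intrusion. Protection against repeated intrusions amounts to sequentially interactive local privacy [3], whose cost is given by Theorem 6.

## Appendix

We use two elementary facts. For a unit vector $v$ and a standard Gaussian vector $g$,
$$\mathbb E\big[\mathrm{sign}\langle g,v\rangle\,g\big]=\sqrt{2/\pi}\;v. \tag{1}$$
If $|Y|$ is distributed as $|\mathcal N(0,s^2)|$ and $Y'$ is an independent copy of $Y$, then convexity gives
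$$\mathbb Ee^{\theta(Y-\mathbb EY)}\le\mathbb Ee^{\theta(Y-Y')}\le\mathbb E\cosh(2\theta Y)=e^{2\theta^2s^2}. \tag{2}$$
When applying (1) to a feature map, we first add a coordinate that makes every $a(x)$ a unit vector.

### Brackets

**Proof of Lemma 1.** We can tighten any bracket by shifting its constants until $L(\cdot,q)$ and $U(\cdot,q)$ both touch $k_q$. This increases neither the width nor the norm, and it gives $w\le\kappa+4\gamma$. A bracket with $\gamma>1/\lambda$ costs more than the constant bracket $(0,1)$. So all minimizations may be restricted to the compact convex set of brackets with $\gamma\le1/\lambda$ and $w\le1+4/\lambda$. In particular, the extrema in Definition 3 are attained for every $\lambda>0$.

Choose $q,x,x'$ with $k(x,q)-k(x',q)=\kappa$. Apply Definition 3 to the point mass at $x'$. The resulting bracket satisfies
$$k(x,q)\le U(x,q)\le U(x',q)+2\sigma\le k(x',q)+\alpha+2\sigma .$$
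Since $\alpha\le\sigma$, we get $\kappa\le3\sigma$.

(a) The quantity $\mathbb E_{\mu\times\omega}w+\lambda\gamma$ is linear in $\mu$, and convex and continuous in the bracket. For each $\mu$ its minimum is at most $\alpha$. By the minimax theorem, a single bracket makes it at most $\alpha$ for all $\mu$. This bracket has norm at most $\sigma$. After tightening, $w\le\kappa+4\sigma\le7\sigma$.

(b) Start from (a) and draw independent standard Gaussian vectors $g_1,\dots,g_R$. Replace $a(x)$ and each $r=r_q^\pm$ by
$$a'(x)=R^{-1/2}\big(\mathrm{sign}\langle g_j,a(x)\rangle\big)_{j\le R},\qquad r'=\sqrt{\pi/(2R)}\,\big(\langle g_j,r\rangle\big)_{j\le R}.$$
By (1), (2) and the Chernoff bound, $|\langle r',a'(x)\rangle-\langle r,a(x)\rangle|>\alpha$ has probability at most $2e^{-R\lambda^2/(4\pi)}$. By the chi-squared tail bound, $\|r'\|>2\sigma$ has probability at most $e^{-R/4}$. For large $C_0$, a union bound shows that some draw avoids all these events.

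Fix that draw, raise each $c_q^+$ by $\alpha$ and lower each $c_q^-$ by $\alpha$. The result is a bracket, and its width has grown by at most $4\alpha\le4\sigma$. ∎

### Privacy

**Proof of Lemma 2.** Let $K_0$ be the Euclidean ball of radius $\rho=\sqrt{2\Lambda/R}$. Let $K$ be the convex hull of $K_0$ and the points $\pm a(x)$. Take $\nu(y)\propto\exp(-\epsilon_0\|y\|_K/2)$, where $\|\cdot\|_K$ is the norm with unit ball $K$. The ratio bound follows from $\|a(x)-a(x')\|_K\le2$.

Urysohn's inequality [27] states that
$$\big(\mathrm{vol}\,K/\mathrm{vol}\,K_0\big)^{1/R}\le\rho^{-1}\,\mathbb E_\theta\max_{y\in K}\langle\theta,y\rangle$$
for a uniformly random unit vector $\theta$. The spherical cap bound gives $\Pr[|\langle\theta,a(x)\rangle|>\rho]\le2e^{-R\rho^2/2}=2e^{-\Lambda}$. So the expectation is at most $\rho+2|\mathcal X|e^{-\Lambda}$. Hence $\mathrm{vol}\,K\le e^\tau\,\mathrm{vol}\,K_0$, with $\tau=2|\mathcal X|R^{3/2}e^{-\Lambda}$.

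Define $\nu_0$ in the same way from $K_0$. The normalizing constants are proportional to the volumes, and $\|y\|_K\le\|y\|_{K_0}$. Therefore $\nu\ge e^{-\tau}\nu_0$. It follows that $\nu(A)\le\nu_0(A)+\tau$ for every event $A$.

The density $\nu_0$ is proportional to $e^{-\|y\|/b}$, with $b=2\rho/\epsilon_0$. It is the law of a standard Gaussian vector times an independent factor $b\sqrt{\chi^2_{R+1}}$. For a unit vector $r$ and $s^2=\Lambda/(\Lambda+R)$, this gives
$$\mathbb E_{\nu_0}e^{s\langle r,Z\rangle/b}=(1-s^2)^{-(R+1)/2}\le e^\Lambda .$$
Since $b/s\le4/\epsilon_0$, Markov's inequality gives $\Pr_{\nu_0}[|\langle r,Z\rangle|>8\Lambda/\epsilon_0]\le2e^{-\Lambda}$. Adding $\tau$ proves the lemma. ∎

**Lemma 4.** *Each record enters at most $h^2$ counters. Each of $\hat L_q,\hat U_q$ uses at most $h^2$ counters.*

**Proof.** There are $h$ possible values of $\mathrm{low}(s)$, and brackets with the same value have disjoint lifetimes. So at most $h$ brackets are live at once. For each of them, a given round lies in at most $h$ of its dyadic intervals.

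Within an epoch, a query moves only when its bracket expires. It then moves from $s$ to $s+\mathrm{low}(s)$, which at least doubles $\mathrm{low}$. So an epoch uses at most $h$ brackets. It uses a prefix of the lifetime of each, and such a prefix is tiled by at most $h$ dyadic intervals. ∎

**Proof of Theorem 2.** By Lemma 4 there are at most $Th^2$ counters, which gives the size bound.

Fix an intrusion time $i$. The state $S_i$ and the output are determined by the following list. A counter that is not open at time $i$ contributes its closed value. A counter that is open contributes two entries: its value at time $i$, and its closed value minus that value. Order the entries by the time at which they are complete.

Each entry is a sum of $a_s(x)$ over a fixed set of positions, plus one or two draws from $\nu_s$. Earlier entries determine $a_s$ and $\nu_s$, and they do not depend on these draws. So the conditional density of the entry, given the earlier ones, is a translate of $\nu_s$ or of $\nu_s*\nu_s$. Both densities satisfy the ratio bound of Lemma 2.

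Now evaluate the joint density at a fixed list. Changing one record changes at most $h^2$ of the conditional densities, each by a factor at most $e^{\epsilon/h^2}$. ∎

### Utility

Write $w_s=U_s-L_s$, and let $s(q)$ be the bracket currently assigned to $q$.

**Lemma 5.** *In every round and for every $x\in\mathcal X$,*
$$\sum_q2^{j_q}\,w_{s(q)}(x,q)\le10\alpha\sum_q2^{j_q}.$$

**Proof.** Let $j_q(s)$ be the level of $q$ during round $s$. A change of level causes a reassignment, so $j_q=j_q(s(q))$. Widths are nonnegative, so Lemma 1(b) bounds the left side by
$$\sum_{s\text{ live}}\ \sum_{q\in G_s}2^{j_q(s)}w_s(x,q)\le5\alpha\sum_q\ \sum_{s\text{ live}:\ q\in G_s}2^{j_q(s)} .$$
Suppose $q\in G_s\cap G_{s'}$, where $s<s'$ are both live. Then $q$ left bracket $s$ before it expired, so its level increased and $j_q(s)<j_q(s')$. The last inner sum therefore consists of distinct powers of two, none larger than $2^{j_q}$. It is at most $2\cdot2^{j_q}$. ∎

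**Proof of Theorem 3.** *Noise.* The vectors $r^\pm_{s,q}$ are fixed before any noise for bracket $s$ is drawn. There are at most $2Th^2$ draws. By Lemma 2, except with probability
$$16\,Th^2|\mathcal X||\mathcal Q|R^{3/2}e^{-\Lambda}\le\beta,$$
every draw $Z$ for every bracket $s$ satisfies $|\langle r^\pm_{s,q},Z\rangle|\le16\Lambda\sigma h^2/\epsilon$ for all $q$. The displayed inequality holds for large $C_0$, because $h\le T\le4|\mathcal Q|/\lambda$ and $R\le2\Lambda/\lambda^2$.

Assume this event. By Lemma 4, each $\hat L_q$ and $\hat U_q$ differs from the sum it estimates by at most $32h^4\Lambda\sigma/\epsilon$. By the assumption on $N$, this is at most $\zeta$.

*Error in one epoch.* Let $W_q$ be the true width accumulated by $q$ in its current epoch. When step 4 ends an epoch, $W_q\ge2\zeta$. When it does not, $W_q<6\zeta$.

A round has at most $2N/T\le2N\lambda/\ell$ records, each of width at most $11\sigma$. So one round adds at most $22\zeta$, and $W_q\le28\zeta$ always. The true sum of $k_q$ over an epoch lies between the lower and upper sums. The estimated midpoint therefore has error at most $14\zeta+\zeta=15\zeta$.

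*Number of epochs.* Consider the potential
$$\Phi=\sum_q2^{j_q}\Big(1+\min\Big\{1,\frac{W_q}{2\zeta}\Big\}\Big).$$
Initially $\Phi=|\mathcal Q|$. Ending an epoch leaves $\Phi$ unchanged, since the level rises by one while the second factor falls from $2$ to $1$. By Lemma 5, each record multiplies $\Phi$ by at most $1+5\alpha/\zeta=1+5\ell/N$.

Thus $2^{j_q}\le|\mathcal Q|e^{5\ell}$, and each query has at most $j_q+1\le9\ell$ epochs. Its total error is at most $9\ell\cdot15\zeta=135\alpha N$. Clipping does not increase the error. ∎

**Proof of Corollary 1.** Put $\lambda=\Gamma/(\epsilon N)$. If $\lambda>1$, output $N\min k_q$. By Lemma 1 with parameter $1$, the error is at most $N\kappa\le3NB(1)\le3NB(\lambda)$.

Otherwise take $\beta=\lambda^2$. Since $1/\lambda\le N$, each of $h,\Lambda,\ell$ is $O(\ln(2N|\mathcal X||\mathcal Q|))$. So Theorem 3 applies when $C$ is large. On the failure event, the clipped error is at most $N\kappa$. This adds at most $\sqrt\beta\,N\kappa\le3\alpha N$ to the uniform error. ∎

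### Optimality

**Proof of Lemma 3.** Let $\mu$ attain the maximum in Definition 3, and fix $a$. For each query and each sign, put
$$d_q^\pm=\inf_r\ \max_P\ \big[\pm(P-\mu)k_q-\langle r,(P-\mu)a\rangle+\lambda\|r\|\big].$$
For the plus sign, the inner maximum equals $\mu(U_q-k_q)+\lambda\|r\|$. Here $U_q=c+\langle r,a\rangle$, and $c$ is the least constant with $U_q\ge k_q$. The minus sign gives a lower function in the same way.

Let $d^*=\max_{q,\pm}d_q^\pm$. Nearly optimal vectors $r$ give a bracket with mean widths at most $2d^*$ and $\lambda\gamma\le d^*$, up to an arbitrarily small error. So $B(\lambda)\le3d^*$.

The objective is convex in $r$ and linear in $P$, and $P$ ranges over a compact simplex. We may therefore exchange the infimum and the maximum. The infimum over $r$ is $\pm(P-\mu)k_q$ if $\|(P-\mu)a\|\le\lambda$, and $-\infty$ otherwise. Hence
$$d_q^\pm=\max\{\pm(P-\mu)k_q:\ \|(P-\mu)a\|\le\lambda\}.\qquad∎$$

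**Proof of Theorem 4.** Let $\mathcal E$ be the pointwise error, which we may assume finite.

First, $\kappa\le6\mathcal E$. Otherwise two neighboring streams have answers more than $6\mathcal E$ apart. By Chebyshev's inequality, some event then has probability at least $8/9$ on one stream and at most $1/9$ on the other. This contradicts privacy, since $e/9+1/4<8/9$.

*The feature map.* Put $\lambda=1/(\epsilon N)$, take $\mu$ from Lemma 3, and fix $x_0\in\mathcal X$. Let $M_{i,x}$ be the joint law of $(x_1,\dots,x_{i-1},S_i)$ when the first $i-1$ records are independent draws from $\mu$ and $x_i=x$. Let $p_{i,x}$ be its density with respect to $\sum_xM_{i,x}$. Write $M_i=M_{i,x_0}$ and $p_i=p_{i,x_0}$.

Privacy holds for every fixed prefix. So any two of the laws $M_{i,x}$ satisfy the $(\epsilon,\delta)$ inequality.

Clip $p_{i,x}$ to the interval $[e^{-\epsilon}p_i,\,e^\epsilon p_i]$. This gives
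$$p_{i,x}=(1+g_{i,x})\,p_i+u_{i,x}-v_{i,x},\qquad|g_{i,x}|\le2\epsilon, \tag{3}$$
where $u_{i,x}=(p_{i,x}-e^\epsilon p_i)_+$ and $v_{i,x}=(e^{-\epsilon}p_i-p_{i,x})_+$. We have $u_{i,x}\le p_{i,x}$ and $v_{i,x}\le p_i$, and each has integral at most $\delta$. The function
$$a(x)=\frac{(g_{1,x},\dots,g_{N,x})}{2\epsilon\sqrt N}\in\bigoplus_iL_2(M_i) \tag{4}$$
is a feature map. It depends only on $\mu$ and the algorithm.

Take $q$ and $P$ from Lemma 3, and put $\xi_i=\sum_x(P(x)-\mu(x))\,g_{i,x}$. By Cauchy–Schwarz,
$$\sum_i\|\xi_i\|_{L_2(M_i)}\le\sqrt N\cdot2\epsilon\sqrt N\,\lambda=2. \tag{5}$$

*The hybrids.* Let $m_i$ be the expectation of $\hat f(q)$ when the first $i$ records come from $\mu$ and the rest come from $P$, all independently. Accuracy gives
$$N|(P-\mu)k_q|\le2\mathcal E+\sum_{i=1}^N|m_{i-1}-m_i|. \tag{6}$$
Given a prefix and a state $S_i$, continue the algorithm on $N-i$ independent records from $P$. Define
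$$\phi_i(x_1,\dots,x_{i-1},S_i)=\mathbb E\Big[\hat f(q)-\sum_{j\ne i}k(x_j,q)-k(x_0,q)\Big],$$
where the expectation is over this continuation. The subtracted terms have the same mean in hybrids $i-1$ and $i$. Therefore
$$m_{i-1}-m_i=\sum_x\big(P(x)-\mu(x)\big)\int\phi_i\,dM_{i,x}. \tag{7}$$
By Jensen's inequality and accuracy,
$$\big\|\phi_i-k(x,q)+k(x_0,q)\big\|_{L_2(M_{i,x})}\le\mathcal E\quad\text{for every }x.$$
In particular, $\|\phi_i\|_{L_2(M_i)}\le\mathcal E$.

Substitute (3) into (7). The term $p_i$ cancels, because $P-\mu$ has total mass zero. The terms $g_{i,x}p_i$ contribute at most $\mathcal E\|\xi_i\|_{L_2(M_i)}$. Cauchy–Schwarz gives
$$\Big|\int\phi_i\,u_{i,x}\Big|\le\sqrt\delta\,\mathcal E+\delta\kappa,\qquad\Big|\int\phi_i\,v_{i,x}\Big|\le\sqrt\delta\,\mathcal E .$$
Since $\sum_x|P(x)-\mu(x)|\le2$,
$$|m_{i-1}-m_i|\le\mathcal E\|\xi_i\|_{L_2(M_i)}+4\sqrt\delta\,\mathcal E+2\delta\kappa .$$
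Sum over $i$, and use (5), (6), $\delta\le N^{-2}$ and $N\ge2$. We obtain
$$NB(\lambda)/3\le2\mathcal E+2\mathcal E+4\mathcal E+\kappa\le14\mathcal E.\qquad∎$$

### Halfspaces

Constants in this subsection depend on $d$. A halfspace *splits* a set if it contains some but not all of its points. We use the following consequence of Matoušek's partition theorem [21]. For $2\le s<n$, any $n$ points in $\mathbb R^d$ can be divided into classes with sizes in $[s,2s)$, so that every halfspace splits $O((n/s)^{1-1/d})$ classes.

**Proof of Theorem 5.** *Upper bound.* Fix $\mu$ and put $t=\lceil\lambda^{-2d/(d+1)}\rceil+1$. Move the boundaries slightly so that they avoid $\mathcal X$, without changing $k$.

Take $n\ge\max\{|\mathcal X|,2t\}$. Replace each $x$ by $\lfloor n\mu(x)\rfloor+1$ distinct nearby points that lie in the same halfspaces. A bracket on these copies gives a bracket on $\mathcal X$, by averaging the features over the copies of each point. Its mean width under $\mu$ is at most twice the mean width under the uniform distribution on the copies. So it suffices to treat that uniform distribution.

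Partition the copies into at most $t$ classes of mass $O(1/t)$, with each halfspace splitting $O(t^{1-1/d})$ classes. Let $y(x)$ be a fixed representative of the class of $x$. Let $e(x,q)$ indicate that $q$ splits this class. Then
$$L(x,q)=k(y(x),q)-e(x,q),\qquad U(x,q)=k(y(x),q)+e(x,q)$$
is a bracket of mean width $O(t^{-1/d})$.

To bound its norm, consider a $[-1,1]$-valued function that depends on $x$ only through a label. If it is nonzero on at most $m$ labels for each $q$, its norm is at most $\sqrt m$: use the indicator vector of the label as the feature. Thus $e$ has norm $O(t^{(d-1)/(2d)})$.

Next, apply the partition theorem with $s=2$ to the representatives, and choose one new representative per class. This at least halves their number. Passing to the new representatives changes $k(y(x),q)$ on $O(t^{1-1/d})$ labels for each $q$. Repeat until at most two representatives remain. The norms of the successive differences are bounded by a geometric series, so $\gamma(L,U)=O(t^{(d-1)/(2d)})$. No constants $c_q^\pm$ are needed. Hence
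$$B(\lambda)=O\big(t^{-1/d}+\lambda\,t^{(d-1)/(2d)}\big)=O(\lambda^{2/(d+1)}).$$

*Lower bound.* Let $\psi\ne0$ be the $d$-th derivative of a smooth function supported in $[0,1]$, scaled so that $|\psi|\le1$. Choose $y_0$ with $c_0=|\int_0^{y_0}\psi|>0$. For an integer $n$, let $\mu$ be uniform on $\Xi=[0,1]^{d-1}\times[0,dn]$, whose points we write as $(z,y)$.

For $u\in\{0,\dots,n-1\}^{d-1}$ and $c\in\{0,\dots,n-1\}$, take the halfspace
$$q=\{y\le\langle u,z\rangle+c+y_0\}.$$
Let $P_q$ have density $1+\psi(y-\langle u,z\rangle-c)$ with respect to $\mu$. This is a probability distribution, and $|(P_q-\mu)k_q|=c_0/(dn)$.

For a real $g\in L_2(\Xi)$ and real $c$, define
$$F_u(c)=\int_\Xi g(z,y)\,\psi(y-\langle u,z\rangle-c)\,dz\,dy,\qquad G_\xi(z)=\int g(z,y)\,e^{-2\pi i\xi y}\,dy .$$
Then $\widehat F_u(\xi)=\widehat\psi(-\xi)\int G_\xi(z)e^{2\pi i\xi\langle u,z\rangle}dz$. For $\xi\ne0$, cover $[0,1]^{d-1}$ by $\lceil|\xi|\rceil^{d-1}$ disjoint cubes of side $1/|\xi|$. Parseval's identity on each cube and Cauchy–Schwarz across the cubes give
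$$\sum_u\Big|\int G_\xi(z)\,e^{2\pi i\xi\langle u,z\rangle}dz\Big|^2\le(1+1/|\xi|)^{d-1}\,\|G_\xi\|_2^2 .$$
A smooth real function satisfies $F(c)^2\le\int_c^{c+1}(2F^2+F'^2)$. Plancherel's theorem now yields
$$\sum_{u}\sum_{c\in\mathbb Z}F_u(c)^2\le C_d\int_\Xi g^2,\qquad C_d=\sup_{\xi\ne0}\,(2+4\pi^2\xi^2)(1+1/|\xi|)^{d-1}|\widehat\psi(\xi)|^2 .$$
The constant is finite, because $\widehat\psi$ decays rapidly and is $O(|\xi|^d)$ near zero.

Let $\mathcal X$ contain one point of $\Xi$ for each membership pattern in these $n^d$ halfspaces. There are $O(n^{d^2})$ patterns. Push $\mu$ and each $P_q$ forward to $\mathcal X$.

A feature map $a$ on $\mathcal X$ extends to $\Xi$ as a piecewise constant function. Applying the last inequality to each coordinate gives $\sum_q\|(P_q-\mu)a\|^2\le C_d/n$. With $n=\lceil(C_d/\lambda^2)^{1/(d+1)}\rceil$, some $q$ therefore has $\|(P_q-\mu)a\|\le\lambda$.

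Apply this to the feature map attaining the norm of any given bracket. Since $L\le k\le U$,
$$\frac{c_0}{dn}=|(P_q-\mu)k_q|\le\mathbb E_{x\sim\mu}w(x,q)+\lambda\,\gamma(L,U).$$
So $B(\lambda)\ge c_0/(dn)=\Omega(\lambda^{2/(d+1)})$. ∎

### Local Privacy

The upper bound uses a one-bit form of the randomizer of [25]. The lower bound uses the product structure of transcripts, as in [26].

**Proof of Theorem 6.** *Upper bound.* Put $\lambda=\sqrt\ell/(\epsilon\sqrt N)$. The case $\lambda>1$ is handled as in Corollary 1. Otherwise put $\alpha=B(\lambda)$, $\sigma=\alpha/\lambda$ and $\eta=\ell/(12\alpha N)=\epsilon^2\lambda/(12\sigma)$.

Let $\hat L_q,\hat U_q$ now be running totals over the whole stream. For the next user, take the bracket of Lemma 1(a) with $\omega(q)\propto\exp(\eta(\hat U_q-\hat L_q))$, and publish a standard Gaussian vector $g$. The user sends the bit $b=\mathrm{sign}\langle g,a(x)\rangle$, flipped with probability $1/(1+e^\epsilon)$. This is $\epsilon$-private.

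By (1), $\hat a=\sqrt{\pi/2}\,\coth(\epsilon/2)\,b\,g$ is unbiased for $a(x)$. Add $c_q^-+\langle r_q^-,\hat a\rangle$ to $\hat L_q$ and $c_q^++\langle r_q^+,\hat a\rangle$ to $\hat U_q$. At the end, output the midpoint of the two totals.

Since $\sqrt{\pi/2}\coth(\epsilon/2)\le3/\epsilon$, inequality (2) gives
$$\mathbb E\,e^{\eta\langle r,\hat a-a(x)\rangle}\le e^{\ell/(2N)}\qquad\text{whenever }\|r\|\le2\sigma .$$
Also $0\le\eta w\le1$, so $e^{\eta w}\le1+2\eta w$. In conditional expectation, each user thus multiplies $\sum_qe^{\eta(\hat U_q-\hat L_q)}$ by at most $e^{\ell/(2N)+2\eta\alpha}$.

Let $L_q^*,U_q^*$ be the true final totals. Let $Z$ be the maximum, over $q$, of the three quantities $\hat U_q-\hat L_q$, $U_q^*-\hat U_q$ and $\hat L_q-L_q^*$. The preceding bounds give $\mathbb Ee^{\eta Z}\le3|\mathcal Q|e^{2\ell/3}\le e^{2\ell}$. Hence $\Pr[Z>12(2+u)\alpha N]\le e^{-u}$ for $u\ge0$.

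Since $L_q^*\le f_{\mathcal D}(q)\le U_q^*$, every error is at most $3Z/2$. Integrating the tail proves the bound.

*Lower bound.* Let $\mathcal E$ be the pointwise error. Put $\lambda=1/(8\epsilon\sqrt N)$ and take $\mu$ from Lemma 3.

The density of a transcript $\tau$ factors as $p_0(\tau)\prod_ip_i(\tau,x_i)$. On the common support, privacy gives $p_i(\tau,x)\le e^\epsilon p_i(\tau,x')$. Let $M$ be the law of $\tau$ under $\mu^N$, and put
$$g_{i,x}(\tau)=\frac{p_i(\tau,x)}{\mathbb E_{x'\sim\mu}\,p_i(\tau,x')}-1 .$$
Then $|g_{i,x}|\le2\epsilon$, so (4) with every $M_i=M$ is a feature map. Take $q$ and $P$ from Lemma 3, and put $\xi_i=\mathbb E_{x\sim P}\,g_{i,x}$. Since $\mathbb E_{x\sim\mu}\,g_{i,x}=0$,
$$V:=\sum_i\mathbb E_M\xi_i^2\le4\epsilon^2N\lambda^2=1/16 .$$

Drawing the records in a set $I$ from $P$, and the others from $\mu$, gives the transcript density $\prod_{i\in I}(1+\xi_i)$ with respect to $M$. Taking $|I|=1$ and $|I|=2$ shows that the $\xi_i$ are centered and orthogonal. Moreover,
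$$\Big(1-\prod_i(1+\xi_i)\Big)_+\le\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2 .$$
This is immediate if some $\xi_i<-1/2$. Otherwise it follows from $\ln(1+\xi)\ge\xi-\xi^2$. So the transcripts under $P^N$ and $\mu^N$ have total variation distance at most $\sqrt V+4V\le1/2$.

It remains to control the sampling fluctuations. Draw each record uniformly from two points at which some query differs by $\kappa$. Given the transcript, the records are independent, with probabilities in $[1/(1+e),\,e/(1+e)]$. The conditional variance of that query's answer gives $\mathcal E^2\ge N\kappa^2/6$.

On independent records, $f_{\mathcal D}(q)$ has standard deviation at most $\kappa\sqrt N/2\le2\mathcal E$. So in root mean square, $\hat f(q)$ is within $3\mathcal E$ of $NPk_q$ under $P^N$, and within $3\mathcal E$ of $N\mu k_q$ under $\mu^N$. If these two values were more than $18\mathcal E$ apart, Chebyshev's inequality would force total variation distance at least $7/9$. Therefore
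$$\mathcal E\ge\frac{N\,B(\lambda)}{54}\ge\frac N{432}\,B\!\left(\frac1{\epsilon\sqrt N}\right).\qquad∎$$
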